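# The smallest calculus of upper semi-regular convexificators for Lipschitz functions, with applications to multiobjective bilevel programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexificators are used in optimality conditions because they can be smaller than the Clarke and Michel–Penot subdifferentials. This paper determines how small they can be if they must obey calculus rules. By a calculus we mean a choice of compact convex upper convexificators, for all locally Lipschitz functions on all spaces $\mathbb R^n$, that is exact on affine functions, respects Lipschitz bounds, and obeys the sum rule, the affine chain rule and a weak rule for integrals.

We prove that there is a smallest calculus of upper semi-regular convexificators. It is a new subdifferential, built from Cesàro means of difference quotients, and it can be smaller than the Michel–Penot subdifferential by an arbitrarily large factor. Without semi-regularity there is no smallest calculus, and the minimal ones correspond bijectively to dilation-invariant means. The Michel–Penot subdifferential is the smallest semi-regular calculus that also obeys the maximum rule. As applications, we obtain a Fritz John rule in terms of the new subdifferential, and we show that Clarke's is the only calculus obeying the marginal function rule used in bilevel programming.

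**Keywords** Convexificators · Minimal subdifferentials · Michel–Penot subdifferential · Calculus rules · Necessary optimality conditions · Multiobjective bilevel programming

**Mathematics Subject Classification** 49J52 · 90C29 · 90C46 · 26B05

## 1 Introduction

Optimality conditions for a nonsmooth bilevel problem are usually derived in two steps. The problem is first reduced to a single level by means of sums, maxima, compositions and marginal functions. The resulting functions are then differentiated by calculus rules. Su et al. (2021) follow this route for multiobjective bilevel problems with equilibrium constraints, using the reformulation of Gadhi and Dempe (2012). They work with convexificators, since smaller sets give sharper conditions.

The search for small subdifferentials has a long history. Michel and Penot (1984, 1992) found a convex subdifferential that is contained in that of Clarke (1983) and keeps much of its calculus. Ioffe (1993) proved a multiplier rule for it. Treiman (1995) studied a nonconvex generalized gradient whose convex hull, for Lipschitz functions, is again the Michel–Penot set. Demyanov and Jeyakumar (1997) looked for still smaller convex sets by means of convexificators, and Jeyakumar and Luc (1999) studied their calculus and their minimality for one function at a time. Minimality theorems for a subdifferential as a whole are known under robustness assumptions with respect to the base point, see Ioffe (2012) and Voisei (2019). Such assumptions exclude the Michel–Penot subdifferential.

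This leaves a basic question. A function has many convexificators, and small ones chosen separately for $f$, $g$ and $f+g$ need not be related. How small can a choice be if it is made for all functions at once and obeys the rules used in applications?

We answer this for locally Lipschitz functions and the rules of Definition 2, imposed in all finite dimensions together. The central object is the derivative

$$f^\flat(x;v)=\sup_{w\in\mathbb R^n}\ \limsup_{t\downarrow0}\ \frac1t\int_0^t\frac{f(x+s(w+v))-f(x+sw)}{s}\,ds, \tag{1.1}$$

which is the support function of a set $\partial^\flat f(x)$. The results are as follows.

| Class of calculi | Result |
|---|---|
| Upper semi-regular | $\partial^\flat$ is the smallest (Theorem 1) |
| All | The minimal ones correspond to dilation-invariant means, and none is smallest (Theorem 2) |
| Upper semi-regular, with the maximum rule | The Michel–Penot subdifferential is the smallest (Theorem 3) |
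| With the marginal function rule | The Clarke subdifferential is the only one (Theorem 5) |

No directional differentiability is assumed, and no continuity in the base point. To our knowledge, the subdifferential $\partial^\flat$ and Theorems 1–3 are new.

The main difficulty is the lower bound. A convexificator is only required to control difference quotients issued from $x$, whereas (1.1) involves quotients issued from $x+sw$. We connect the two by passing to $\mathbb R^N$ and splitting the diagonal direction among $N$ symmetric coordinates. This use of symmetry, and the radial mean that it produces, are suggested by the value theory of Shapley (1953) and the diagonal formula of Aumann and Shapley (1974).

Section 2 gives the definitions and constructs a family of calculi. Section 3 proves the minimality theorems. Section 4 applies the results to multiobjective bilevel problems with equilibrium constraints.

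## 2 Preliminaries and definitions

Let $\mathcal L_n$ be the space of locally Lipschitz functions on $\mathbb R^n$, and let $\bar B$ be the closed Euclidean unit ball. For $f\in\mathcal L_n$, the lower and upper Dini derivatives are denoted by $f^-(x;v)$ and $f^+(x;v)$. With the point $x$ understood, put

$$q_{v,w}(s)=q^f_{v,w}(s)=\frac{f(x+s(w+v))-f(x+sw)}{s},\qquad s>0 .$$

The Michel–Penot and Clarke derivatives are

$$f^\diamond(x;v)=\sup_w\limsup_{s\downarrow0}q_{v,w}(s),\qquad f^\circ(x;v)=\limsup_{y\to x,\ s\downarrow0}\frac{f(y+sv)-f(y)}s .$$

They are the support functions of compact convex sets $\partial^\diamond f(x)\subset\partial^\circ f(x)$. We use three facts from Clarke (1983, Chapter 2). The map $\partial^\circ f$ is upper semicontinuous. It satisfies the mean value theorem. Finally, $f^\circ(x;v)$ is the upper limit of $\langle\nabla f(y),v\rangle$ as $y\to x$ through points of differentiability.

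**Definition 1** (Jeyakumar and Luc 1999; Dutta and Chandra 2004) A closed set $C\subset\mathbb R^n$ is an *upper convexificator* of $f$ at $x$ if $f^-(x;v)\le\sup_{\xi\in C}\langle\xi,v\rangle$ for all $v$. It is *upper semi-regular* if the same holds with $f^+$ in place of $f^-$.

Both properties depend only on the closed convex hull of $C$, so we work with convex sets. An *assignment* $\partial$ associates a nonempty compact convex set $\partial f(x)\subset\mathbb R^n$ with every $n\ge1$, $f\in\mathcal L_n$ and $x\in\mathbb R^n$. Its support function is written $\sigma(f,x;v)$, or $\sigma(f;v)$ when $x=0$. We write $\partial\subset\partial'$ if $\partial f(x)\subset\partial'f(x)$ for all $f$ and $x$.

**Definition 2** An assignment is a *calculus* if it has the following properties.

- **(C1)** $\partial f(x)$ is an upper convexificator of $f$ at $x$.
- **(C2)** $\partial f(x)=\{\nabla f(x)\}$ if $f$ is affine, and $\partial f(x)\subset L\bar B$ if $f$ is $L$-Lipschitz near $x$.
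- **(C3)** $\partial(af+bg)(x)\subset a\,\partial f(x)+b\,\partial g(x)$ for $a,b\ge0$.
- **(C4)** If $g(u)=f(Au+b)$, where $A$ is a matrix of any size, then $\partial g(u)\subset A^T\partial f(Au+b)$.
- **(C5)** If $\bar f(u)=\int_0^1f(A_\tau u)\,d\tau$, where $\tau\mapsto A_\tau$ is a Lipschitz path of square matrices, then $\partial\bar f(0)\subset\operatorname{conv}\bigcup_\tau A_\tau^T\partial f(0)$.

A calculus is *semi-regular* if it satisfies the stronger form of (C1):

- **(C1⁺)** $\partial f(x)$ is an upper semi-regular convexificator of $f$ at $x$.

Given (C4), property (C5) is a special case of the usual rule for subdifferentiation under the integral sign.

**Proposition 1** *Let an assignment satisfy (C2) and (C3).*

(i) *If $\ell$ is affine, then $\partial(f+\ell)(x)=\partial f(x)+\nabla\ell$.*

(ii) *$\partial\subset\partial^\circ$.*

(iii) *If $f-g$ is nonincreasing in the direction $v$ near $x$, then $\sigma(f,x;v)\le\sigma(g,x;v)$.*

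**Proof** For (i), apply (C3) to $f+\ell$ and to $(f+\ell)-\ell$.

For (ii), let $\xi\notin\partial^\circ f(x)$. As $\partial^\circ f(x)$ is compact and convex, some ball $\eta+r\bar B$ contains it in its interior and misses $\xi$. By upper semicontinuity and the mean value theorem, $f-\langle\eta,\cdot\rangle$ is $r$-Lipschitz near $x$. Hence $\partial f(x)\subset\eta+r\bar B$, and $\xi\notin\partial f(x)$.

In (iii) we have $(f-g)^\circ(x;v)\le0$, so the claim follows from (ii) and (C3). □

**Remark 1** Under (C2) and (C3), the properties (C1) and (C1⁺) are equivalent to two familiar optimality conditions.

Property (C1) holds if and only if $0\in\partial f(x)$ at every local minimizer. Necessity is clear. For sufficiency, let $|v|=1$, $c<f^-(x;v)$ and $\ell=c\langle v,\cdot\rangle$. Let $d$ be the distance to the ray $x+\mathbb R_+v$. For large $K$, the function $f-\ell+Kd$ has a local minimum at $x$. Since $d$ is nonincreasing in the direction $v$, we get $c\le\sigma(f,x;v)$.

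Property (C1⁺) holds if and only if $\sigma(f,x;\cdot)\ge0$ on the contingent cone to $C$ at $x$ whenever $x$ minimizes $f$ over a closed set $C$. Necessity is again clear. For sufficiency, take $c<f^+(x;v)$ and minimize $f-\ell$ over $\{x\}\cup\{x+t_jv:j\ge1\}$ for a suitable sequence $t_j\downarrow0$. Thus (C1⁺) is the condition on which arguments with Abadie type constraint qualifications rest.

We now construct calculi. Let $\mathcal B$ be the space of germs at $0^+$ of functions $\varphi$ such that $s\mapsto s\varphi(s)$, extended by $0$ at $0$, is Lipschitz on some interval $[0,r]$. If $C$ is the Lipschitz constant, then

$$|\varphi(s)|\le C,\qquad|\varphi(s)-\varphi(t)|\le2C\,\frac{|s-t|}{t}\qquad(0<s,t\le r). \tag{2.1}$$

Every quotient $q_{v,w}$ belongs to $\mathcal B$. We write $M\varphi(t)=\frac1t\int_0^t\varphi(s)\,ds$.

**Definition 3** A *scale functional* is a sublinear map $p:\mathcal B\to\mathbb R$ such that

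$$p(\varphi)\le\limsup_{s\downarrow0}\varphi(s),\qquad p(\varphi(c\,\cdot))=p(\varphi)\quad(c>0).$$

A linear scale functional is called an *invariant mean*. For a scale functional $p$, put

$$f^p(x;v)=\sup_wp(q_{v,w}).$$

The choice $p(\varphi)=\limsup\varphi$ gives $f^\diamond$, and the choice $p(\varphi)=\limsup M\varphi$ gives $f^\flat$.

**Proposition 2** *Let $p$ be a scale functional. Then $f^p(x;\cdot)$ is the support function of a nonempty compact convex set $\partial^pf(x)\subset\partial^\diamond f(x)$. The assignment $\partial^p$ is a calculus, and $\partial^p(-f)(x)=-\partial^pf(x)$.*

**Proof** Since $p(\varphi)\ge-p(-\varphi)$, we have $\liminf\varphi\le p(\varphi)\le\limsup\varphi$. Hence $f^-\le f^p\le f^\diamond$. The identities

$$q_{v+v',w}=q_{v,w}+q_{v',w+v},\qquad q_{cv,cw}(s)=c\,q_{v,w}(cs)\quad(c>0)$$

show that $f^p(x;\cdot)$ is sublinear. This proves the first assertion, together with (C1) and (C2).

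The quotient is linear in $f$, which gives (C3). For $g$ as in (C4) we have $q^g_{v,w}=q^f_{Av,Aw}$, which gives (C4). The last assertion follows from $q^{-f}_{v,w}=q^f_{-v,w+v}$.

For (C5), note that $q^{\bar f}_{v,w}=\int_0^1q^f_{A_\tau v,A_\tau w}\,d\tau$. The integrand is Lipschitz in $\tau$, uniformly for small $s$, so the Riemann sums converge uniformly in $s$. The functional $p$ is convex, and $|p(\varphi)-p(\chi)|\le\limsup|\varphi-\chi|$. Therefore $p(q^{\bar f}_{v,w})\le\sup_\tau f^p(0;A_\tau v)$, as required. □

## 3 Minimal calculi

In this section we show that every calculus contains one of the calculi $\partial^p$, and we determine how small $p$ can be.

Let $\varphi$ be a bounded Borel function on a right neighborhood of $0$. We say that $\Gamma\in\mathcal L_2$ *dominates* $\varphi$ if there are $\delta,r>0$ such that

$$\Gamma^-((a,b);e_1)\ge\varphi(a+b)\quad\text{whenever } 0<a+b<r \text{ and } |a|\le\delta(a+b). \tag{3.1}$$

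Here $e_1=(1,0)$. The condition concerns only a thin wedge around the positive $b$-axis. The next proposition, which is the key step, shows that such a wedge cannot be ignored.

**Proposition 3** *Let an assignment satisfy (C1)–(C4), and let $\Gamma$ dominate $\varphi$. Then*

$$\sigma(\Gamma;e_1)\ge\liminf_{t\downarrow0}M\varphi(t).$$

*If (C1⁺) holds, the same is true with $\limsup$ in place of $\liminf$.*

**Proof** Extend $\varphi$ by zero outside $(0,r)$ and put $\Phi(t)=\int_0^t\varphi$. Let $L$ be a Lipschitz constant of $\Gamma$ near $0$, and let $K=L+\sup|\varphi|$. Fix an integer $k\ge2/\delta$ and let $N>k$. For $x\in\mathbb R^N$ define

$$s(x)=x_1+\dots+x_N,\qquad T(x)=\text{the sum of the } k \text{ largest coordinates of } x,$$

$$P(x)=\max\{0,\,-s(x)-Nx_1,\ \dots,\ -s(x)-Nx_N\},$$

and

$$W(x)=\Phi(s(x))-K\,T(x)+K\,P(x).$$

Then $W\in\mathcal L_N$. Let $A_ix=(x_i,\ s(x)-x_i)$. The map $A_i$ sends the $i$th unit vector $e_i$ to $(1,0)$.

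We claim that $W-\Gamma\circ A_i$ is nonincreasing in $x_i$ near $0$. Take a ball around $0$ on which $|s|<r$ and which $A_i$ maps into the region where $\Gamma$ is $L$-Lipschitz. Fix a segment in this ball parallel to $e_i$, and let a prime denote differentiation along it. At almost every point of the segment, all the functions above are differentiable along it, $(\Phi\circ s)'=\varphi(s)$, $s\ne0$, and $x_i$ differs from all other coordinates.

At such a point, $T'=1$ if $x_i$ is among the $k$ largest coordinates, and $T'=0$ otherwise. Also $P'\le0$, and $P'\le-1$ if $P>0$. There are two cases.

*Case 1: $P>0$ or $T'=1$.* Then

$$W'\le\varphi(s)-K\le-L\le(\Gamma\circ A_i)'.$$

*Case 2: $P=0$ and $T'=0$.* Then $x_j\ge-s/N$ for all $j$. Summing over $j$ gives $s\ge-s$, so $s>0$. At least $k$ coordinates exceed $x_i$, and hence

$$s\ge kx_i-(N-k)\,\frac sN\ge kx_i-s .$$

Thus $-s/N\le x_i\le2s/k$, and so $|x_i|\le\delta s$. By (3.1),

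$$W'\le\varphi(s)\le(\Gamma\circ A_i)'.$$

Since $W-\Gamma\circ A_i$ is Lipschitz along the segment, the claim follows.

Proposition 1(iii) and (C4) now give $\sigma(W;e_i)\le\sigma(\Gamma\circ A_i;e_i)\le\sigma(\Gamma;e_1)$ for every $i$. A support function is subadditive, so with $\mathbf 1=(1,\dots,1)$ we obtain

$$\sigma(W;\mathbf 1)\le N\sigma(\Gamma;e_1).$$

On the other hand, $W(0)=0$, and $W(t\mathbf 1)/t=N\,M\varphi(Nt)-Kk$ for $t>0$. By (C1),

$$\sigma(\Gamma;e_1)\ge\liminf_{t\downarrow0}M\varphi(t)-\frac{Kk}N .$$

Under (C1⁺) the same holds with $\limsup$. The numbers $K$ and $k$ do not depend on $N$, so we may let $N\to\infty$. □

**Proposition 4** *Let $\partial$ be a calculus, and for $\varphi\in\mathcal B$ put*

$$\omega(\varphi)=\inf\{\sigma(\Gamma;e_1):\Gamma\text{ dominates }\varphi\}.$$

*Then $\omega$ is a scale functional and $\partial^\omega\subset\partial$. If $\partial$ is semi-regular, then $\omega(\varphi)\ge\limsup M\varphi$.*

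**Proof** If $c>\limsup\varphi$, the function $(a,b)\mapsto ca$ dominates $\varphi$. Hence $\omega(\varphi)\le\limsup\varphi$. Proposition 3 shows that $\omega$ is finite, and it gives the last assertion.

Domination is preserved by sums and positive multiples, so $\omega$ is sublinear by (C3). If $\Gamma$ dominates $\varphi$ and $c>0$, then $\Gamma_c=c^{-1}\Gamma(c\,\cdot)$ dominates $\varphi(c\,\cdot)$. Moreover $\sigma(\Gamma_c;e_1)\le\sigma(\Gamma;e_1)$ by (C3) and (C4). Using this for both $c$ and $1/c$, we see that $\omega$ is dilation invariant.

It remains to prove that $\omega(q_{v,w})\le\sigma(f,x;v)$ for all $f,x,v,w$. Put

$$g(a,b)=f(x+av+bw),\qquad\bar g(a,b)=\int_0^1g(a+\tau b,\,b)\,d\tau .$$

The maps $(a,b)\mapsto(a+\tau b,b)$ fix $e_1$. By (C5) and (C4),

$$\sigma(\bar g;e_1)\le\sigma(g;e_1)\le\sigma(f,x;v).$$

For $b>0$, the partial derivative of $\bar g$ with respect to $a$ exists and equals

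$$D(a,b)=\frac{g(a+b,b)-g(a,b)}b .$$

Let $L$ be a Lipschitz constant of $g$ near $0$. Let $0<\delta\le1/2$, let $s=a+b>0$ be small, and let $|a|\le\delta s$. Then $b>0$ and $|D|\le L$. Since $s\,q_{v,w}(s)=g(s,s)-g(0,s)$, we have

$$|sD-s\,q_{v,w}(s)|\le|aD|+|g(s,b)-g(s,s)|+|g(a,b)-g(0,s)|\le4L|a| .$$

Hence $\bar g(a,b)+4L\delta a$ dominates $q_{v,w}$. It follows that $\omega(q_{v,w})\le\sigma(f,x;v)+4L\delta$, and we let $\delta\downarrow0$. □

We can now prove the main result.

**Theorem 1** (Smallest semi-regular calculus) *The assignment $\partial^\flat$ defined by (1.1) is a semi-regular calculus. Every semi-regular calculus $\partial$ satisfies*

$$\partial^\flat f(x)\subset\partial f(x)\subset\partial^\circ f(x)\qquad\text{for all } n\ge1,\ f\in\mathcal L_n,\ x\in\mathbb R^n .$$

**Proof** The inclusions follow from Propositions 4 and 1, and $\partial^\flat$ is a calculus by Proposition 2. To verify (C1⁺), put $\varphi=q_{v,0}$ and take $w=\lambda v$ with $\lambda>0$. Then

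$$q_{v,w}(s)=(\lambda+1)\,\varphi((\lambda+1)s)-\lambda\,\varphi(\lambda s).$$

By (2.1), for small $t$,

$$Mq_{v,w}(t)=\frac1t\int_{\lambda t}^{(\lambda+1)t}\varphi(s)\,ds\ge\varphi(\lambda t)-\frac{2C}\lambda .$$

Thus $f^\flat(x;v)\ge f^+(x;v)-2C/\lambda$. Letting $\lambda\to\infty$ completes the proof. □

If $f$ is directionally differentiable at $x$, each quotient $q_{v,w}$ has a limit, and $\partial^\flat f(x)=\partial^\diamond f(x)$. In general the two sets can be far apart.

**Example 1** Let $f\in\mathcal L_1$ with $f(0)=0$, and let $x=0$. A change of variables gives

$$Mq_{v,w}(t)=\frac1t\int_{tw}^{t(w+v)}\frac{f(u)}u\,du .$$

Together with (C1⁺) for $f$ and $-f$, this shows that

$$\partial^\flat f(0)=\Big[\liminf_{u\to0}\frac{f(u)}u,\ \limsup_{u\to0}\frac{f(u)}u\Big].$$

Take $f(u)=u\sin(\kappa\log|u|)$ with $\kappa>0$. The quotient $q_{1,w}(s)$ is the mean over $[sw,s(w+1)]$ of

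$$f'(u)=\sin(\kappa\log|u|)+\kappa\cos(\kappa\log|u|).$$

Letting $w\to\infty$, we obtain

$$\partial^\flat f(0)=[-1,1],\qquad\partial^\diamond f(0)=\partial^\circ f(0)=\sqrt{1+\kappa^2}\;[-1,1].$$

**Remark 2** The subdifferential $\partial^\flat$ obeys more rules than Definition 2 requires. Since $\partial^\flat\subset\partial^\diamond$, it reduces to the gradient at every point of differentiability. It therefore obeys the chain rule for locally Lipschitz inner maps that are differentiable at the point.

Next, let $f\in\mathcal L_{n+1}$ and $\bar f=\int_0^1f(\cdot,\tau)\,d\tau$. Fubini's theorem and Fatou's lemma give

$$\bar f^\flat(x;v)\le\sup_\tau\,f(\cdot,\tau)^\flat(x;v).$$

So Theorem 1 remains true if (C5) is replaced by this general integral rule.

We turn to calculi that need not be semi-regular. A calculus is *minimal* if it contains no other calculus.

**Theorem 2** (Minimal calculi) *Every calculus contains $\partial^m$ for some invariant mean $m$. The map $m\mapsto\partial^m$ is a bijection from the invariant means onto the minimal calculi. There is no smallest calculus.*

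**Proof** Let $p$ be a scale functional. The linear functionals below $p$ form a convex set, which is nonempty by the Hahn–Banach theorem and compact for pointwise convergence. The dilations act on this set as commuting continuous affine maps. By the Markov–Kakutani theorem they have a common fixed point, which is an invariant mean $m\le p$. Taking $p=\omega$ from Proposition 4 proves the first assertion.

Given $\varphi\in\mathcal B$, choose $f_\varphi\in\mathcal L_1$ with $f_\varphi(0)=0$ and $f_\varphi(u)=u\,\varphi(|u|)$ for small $u\ne0$. At $x=0$,

$$q_{v,w}(s)=(w+v)\,\varphi(|w+v|s)-w\,\varphi(|w|s),$$

where a term with zero coefficient is omitted. Hence $m(q_{v,w})=v\,m(\varphi)$, that is,

$$\partial^mf_\varphi(0)=\{m(\varphi)\}. \tag{3.2}$$

Thus $\partial^{m'}\subset\partial^m$ implies $m'=m$.

If $\partial\subset\partial^m$ is a calculus, then $\partial^{m'}\subset\partial\subset\partial^m$ for some $m'$, and so $\partial=\partial^m$. Hence each $\partial^m$ is minimal. By the first assertion, every minimal calculus has this form.

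Finally, let $\varphi(s)=\sin\log\log(1/s)$ and $\theta\in[-1,1]$. Choose $t_j\downarrow0$ with $\varphi(t_j)=\theta$. Then $\varphi(ct_j)\to\theta$ for every $c>0$. The scale functional

$$p(\chi)=\sup_{c>0}\ \limsup_{j\to\infty}\chi(ct_j)$$

satisfies $p(\pm\varphi)=\pm\theta$, so any invariant mean $m\le p$ has $m(\varphi)=\theta$. By (3.2), different values of $\theta$ give calculi that assign disjoint sets to $f_\varphi$ at $0$. □

For the oscillating function of Example 1, every minimal calculus gives $\{0\}$, because dilation by $e^{\pi/\kappa}$ changes the sign of $\sin(\kappa\log s)$. In particular, no minimal calculus is semi-regular.

Su et al. (2021) also use a maximum rule and a chain rule with nonsmooth inner functions, both taken from Jeyakumar and Luc (1999). For an assignment, these rules read as follows. We list with them a consistency condition.

- **(MR)** If $f(x)=g(x)$, then $\partial\max\{f,g\}(x)\subset\operatorname{conv}(\partial f(x)\cup\partial g(x))$.
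- **(CR)** If $g\in\mathcal L_k$ and $F=(F_1,\dots,F_k)$ with $F_i\in\mathcal L_n$, then
$$\partial(g\circ F)(x)\subset\operatorname{conv}\Big\{\sum_i\lambda_i\xi_i:\ \lambda\in\partial g(F(x)),\ \xi_i\in\partial F_i(x)\Big\}.$$
- **(D)** $\partial f(x)=\{\nabla f(x)\}$ whenever $f$ is differentiable at $x$.

**Theorem 3** (Characterization of the Michel–Penot subdifferential) *The assignment $\partial^\diamond$ is a semi-regular calculus satisfying (MR), (CR) and (D). Conversely, let an assignment $\partial$ satisfy one of the following conditions:*

(a) *it is a semi-regular calculus with (MR);*

(b) *it satisfies (C1⁺), (C2) and (CR).*

*Then $\partial^\diamond\subset\partial$. If $\partial$ also satisfies (D), then $\partial=\partial^\diamond$.*

**Proof** *Properties of $\partial^\diamond$.* These are classical, and we verify them for completeness. Proposition 2 applies, and (C1⁺) and (D) are immediate.

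For (CR), take $t_j\downarrow0$ realizing $\limsup q^{g\circ F}_{v,w}$. After passing to a subsequence, we may assume that

$$\frac{F(x+t_jw)-F(x)}{t_j}\to y,\qquad q^{F_i}_{v,w}(t_j)\to d_i\quad(i=1,\dots,k).$$

As $g$ is locally Lipschitz, the upper limit in question is at most $g^\diamond(F(x);d)$. This equals $\langle\lambda,d\rangle$ for some $\lambda\in\partial^\diamond g(F(x))$. Also $-F_i^\diamond(x;-v)\le d_i\le F_i^\diamond(x;v)$, so $d_i=\langle\xi_i,v\rangle$ for some $\xi_i\in\partial^\diamond F_i(x)$. This proves (CR), and (MR) is the case $g=\max$.

*The inclusion under (a).* Fix $f,x,v,w$, and put $c=\sigma(f,x;v)$ and $q=q_{v,w}$. Define

$$\Gamma(a,b)=\max\{f(x+av+bw)-ca,\ f(x+bw)\}.$$

By (C4) and Proposition 1, both functions in the maximum have $\sigma(\cdot\,;e_1)\le0$. Theorem 1 and (MR) give $\Gamma^\flat(0;e_1)\le0$. Since $q^\Gamma_{e_1,e_2}=(q-c)_+$, it follows that $M(q-c)_+(t)\to0$ as $t\downarrow0$.

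Suppose that $q(t_j)\ge c+2\varepsilon$ for some $\varepsilon>0$ and $t_j\downarrow0$. By (2.1), there is $\theta\in(0,1)$ such that $q\ge c+\varepsilon$ on $[(1-\theta)t_j,t_j]$ for large $j$. Then $M(q-c)_+(t_j)\ge\theta\varepsilon$, a contradiction. So $\limsup q\le c$, and hence $f^\diamond(x;v)\le\sigma(f,x;v)$.

*The inclusion under (b).* Properties (C2) and (CR) imply (C3) and (C4), so Propositions 1 and 3 are available. Let $L$ be a Lipschitz constant of $f$ near $x$, and fix $\varepsilon\in(0,1/2)$. Choose $t_j\downarrow0$ realizing $\limsup q_{v,w}$, with $t_1$ small and $4t_{j+1}\le\varepsilon t_j$.

Let $\gamma:\mathbb R\to\mathbb R$ equal $t_j$ on $[\varepsilon t_j,2t_j]$ and be affine between consecutive such intervals. Let it vanish on $(-\infty,0]$ and equal $t_1$ on $[2t_1,\infty)$. Then $\gamma$ is $(2/\varepsilon)$-Lipschitz. Put

$$F(a,b)=x+(a+b)v+\gamma(b)w,\qquad\Gamma=f\circ F .$$

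The function $F_i(a,b)-av_i$ does not depend on $a$. By Proposition 1, every $\xi\in\partial F_i(0)$ has $\langle\xi,e_1\rangle=v_i$. So (CR) gives $\sigma(\Gamma;e_1)\le\sigma(f,x;v)$.

Define $\varphi(s)=f^-(x+t_jw+sv;v)$ for $s\in[2\varepsilon t_j,t_j]$, and $\varphi(s)=-L|v|$ for all other $s$. This is a bounded Borel function. If $s=a+b\in[2\varepsilon t_j,t_j]$ and $|a|\le s/2$, then $\gamma(b)=t_j$. Also $\Gamma$ is $L|v|$-Lipschitz in $a$ near $0$. Hence $\Gamma$ dominates $\varphi$. Furthermore,

$$M\varphi(t_j)\ge\frac{f(x+t_jw+t_jv)-f(x+t_jw+2\varepsilon t_jv)}{t_j}-2\varepsilon L|v|\ \ge\ q_{v,w}(t_j)-4\varepsilon L|v| .$$

Proposition 3 yields $\sigma(f,x;v)\ge\limsup q_{v,w}-4\varepsilon L|v|$, and we let $\varepsilon\downarrow0$.

*Equality under (D).* We may take $x=0$. Since linear functions can be subtracted, it suffices to show that $f^\diamond(0;v)<-\varepsilon<0$ implies $\sigma(f;v)\le0$. We claim that for each $\eta>0$ there is $r_\eta>0$ with

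$$f(u+\tau v)-f(u)\le\eta|u|-\varepsilon\tau\qquad(|u|\le r_\eta,\ 0\le\tau\le r_\eta). \tag{3.3}$$

Otherwise (3.3) fails along a sequence $(u_j,\tau_j)\to0$. Then $\tau_j>0$, and $u_j/\tau_j$ is bounded by the Lipschitz property. A cluster point $w$ of this sequence satisfies $\limsup q_{v,w}\ge-\varepsilon$, which is a contradiction.

Put $g(u)=\max_{0\le\tau\le r_1}f(u+\tau v)$. By (3.3) with $\eta=1$, every maximizer satisfies $\tau\le|u|/\varepsilon$ when $u$ is small. Applying (3.3) with arbitrary $\eta$ then gives $0\le g(u)-f(u)=o(|u|)$.

For small $u$ and small $s\ge0$, a maximizer $\tau$ for $u+sv$ has $s+\tau\le r_1$. So $g(u+sv)\le g(u)$. By (D), (C3) and Proposition 1,

$$\sigma(f;v)\le\sigma(g;v)+\sigma(f-g;v)\le0 . \qquad\square$$

## 4 Applications to multiobjective bilevel programming with equilibrium constraints

Consider the problem of Su et al. (2021), with locally Lipschitz data:

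$$\begin{aligned}\text{Minimize }\ &(F_1(x,y),\dots,F_q(x,y))\\ \text{subject to }\ &g\le0,\quad h=0,\quad G\ge0,\quad H\ge0,\quad G^TH=0,\quad y\in S(x).\end{aligned}\tag{MBPP}$$

Here $S(x)$ is the set of minimizers of $f(x,\cdot)$ subject to $k(x,\cdot)\le0$. Their reformulation replaces $y\in S(x)$ by $k\le0$ and $\Psi\le0$, where

$$\Psi(x,y)=\max_{z\in\Theta}\psi(x,y,z),\qquad\psi(x,y,z)=\min\{f(x,y)-f(x,z),\ -\Delta(k(x,z))\}.$$

The set $\Theta$ is a compact neighborhood of the lower-level feasible sets, and $\Delta$ is the signed distance to the nonpositive orthant. Deriving optimality conditions takes a multiplier rule and a formula for $\Psi$. We show that the smallest semi-regular calculus suffices for the first, whereas the second forces the largest.

### 4.1 Necessary optimality conditions

The following theorem replaces the Michel–Penot subdifferential by $\partial^\flat$ in the multiplier rule of Ioffe (1993), in finite dimensions and without an abstract constraint set. The fixed point step is that of the market equilibrium lemma of Debreu (1956). For a related topological argument with quasidifferentials, see Dolgopolik (2020).

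**Theorem 4** (Fritz John rule) *Let $\bar u$ be a local weak efficient solution of the problem of minimizing $(F_1,\dots,F_q)$ subject to finitely many constraints $g_i\le0$ and $h_j=0$, with all functions in $\mathcal L_n$. Then there are $s_i\ge0$, $\lambda_i\ge0$ and $\mu_j\in\mathbb R$, not all zero, such that $\lambda_ig_i(\bar u)=0$ and*

$$0\in\partial^\flat\Big(\sum_is_iF_i+\sum_i\lambda_ig_i+\sum_j\mu_jh_j\Big)(\bar u).$$

**Proof** Let $E$ be the map whose first $\nu$ components are the functions $F_i-F_i(\bar u)$ and the active $g_i$, and whose remaining $l$ components are the $h_j$. Put $Q=\mathbb R^\nu_+\times\mathbb R^l$, and let $\Sigma$ be the set of unit vectors in $Q$. Since $\nu\ge1$, the set $\Sigma$ is homeomorphic to a closed ball.

Suppose that the conclusion fails. Then for each $\zeta\in\Sigma$ there is $v$ with $\langle\zeta,E\rangle^\flat(\bar u;v)<0$. This derivative is continuous in $(\zeta,v)$ and sublinear in $v$. A partition of unity therefore gives a continuous map $v:\Sigma\to\mathbb R^n$ and a number $\eta>0$ with

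$$\langle\zeta,E\rangle^\flat(\bar u;v(\zeta))\le-3\eta\qquad(\zeta\in\Sigma).$$

For small $t$, the functions $\zeta\mapsto t^{-1}\langle\zeta,E(\bar u+tv(\zeta))\rangle$ are equicontinuous. By (C1⁺) and compactness, they are at most $-2\eta$ on $\Sigma$ for all sufficiently small $t$.

Fix such a $t$. Let $e$ be a unit vector whose first $\nu$ coordinates are positive and whose other coordinates vanish. Put

$$Y(\zeta)=E(\bar u+tv(\zeta))+\eta te .$$

Then $\langle\zeta,Y(\zeta)\rangle<0$ on $\Sigma$. Let $\pi$ be the projection onto $Q$. If $\pi Y$ never vanished, Brouwer's theorem would give a point $\zeta=\pi Y(\zeta)/|\pi Y(\zeta)|$. At this point $\langle\zeta,Y(\zeta)\rangle=|\pi Y(\zeta)|>0$, which is impossible.

Hence $Y(\zeta)\in\mathbb R^\nu_-\times\{0\}$ for some $\zeta$. For small $t$, the point $\bar u+tv(\zeta)$ is then feasible and strictly improves every objective. This contradicts local weak efficiency. □

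The rule is strictly sharper than its Michel–Penot version. By Example 1, the function $F(u)=u\,(6/5+\sin\log|u|)$ has $0\in\partial^\diamond F(0)$, whereas $\partial^\flat F(0)=[1/5,11/5]$.

**Corollary 1** *Let $\rho\ge0$. Suppose that $\bar u=(\bar x,\bar y)$ is a local weak efficient solution of the penalized problem obtained from (MBPP) by replacing each $F_i$ by $F_i+\rho\Psi$, and $y\in S(x)$ by $k\le0$. Let $\beta=\{i:G_i(\bar u)=H_i(\bar u)=0\}$ and $\beta_1\subset\beta$. Then there are multipliers, not all zero, such that*

$$0\in\partial^\flat\Big(\sum_is_i(F_i+\rho\Psi)+\langle\lambda^g,g\rangle+\langle\lambda^k,k\rangle+\langle\lambda^h,h\rangle-\langle\lambda^G,G\rangle-\langle\lambda^H,H\rangle\Big)(\bar u).$$

*They satisfy $s,\lambda^g,\lambda^k\ge0$, $\lambda_i^H\ge0$ for $i\in\beta_1$, and $\lambda_i^G\ge0$ for $i\in\beta\setminus\beta_1$. Every constraint function that is nonzero at $\bar u$ has zero multiplier.*

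**Proof** Impose $G_i=0\le H_i$ if $i\in\beta_1$ or $H_i(\bar u)>0$, and impose $H_i=0\le G_i$ otherwise. These conditions hold at $\bar u$ and imply the equilibrium constraints. Theorem 4 applies to the resulting problem. □

### 4.2 The marginal function rule

To express such conditions through the lower-level data, Su et al. (2021, Proposition 4) estimate a convexificator of $\Psi$ by convexificators of $\psi$ at the maximizers. For an assignment, this is the following rule.

- **(VR)** Let $\psi\in\mathcal L_{n+l}$, and let $\Theta\subset\mathbb R^l$ be nonempty and compact. Put $\Psi(u)=\max_{z\in\Theta}\psi(u,z)$, and let $J(u)$ be the set of maximizers. Then
$$\sigma(\Psi,u;v)\le\sup_{z\in J(u)}\sigma(\psi,(u,z);(v,0))\qquad\text{for all }u,v.$$

**Theorem 5** *The Clarke subdifferential is the only assignment satisfying (C1)–(C4) and (VR).*

**Proof** It is well known that $\partial^\circ$ has these properties. To recall (VR), let $u_j\to u$ and $t_j\downarrow0$ realize $\Psi^\circ(u;v)$, and take $z_j\in J(u_j+t_jv)$. A subsequence of $(z_j)$ converges to some $z\in J(u)$, and

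$$\Psi(u_j+t_jv)-\Psi(u_j)\le\psi(u_j+t_jv,z_j)-\psi(u_j,z_j).$$

Dividing by $t_j$ and passing to the limit gives (VR).

Conversely, let $\partial$ satisfy the stated rules. Fix $f,x,v$ and put $c=f^\circ(x;v)$. Choose $z_j\to0$ in $\bar B$ such that $f$ is differentiable at $x+z_j$ and $\langle\nabla f(x+z_j),v\rangle>c-1/j$. Then choose a strictly decreasing sequence $r_j\to0$ with

$$f(x+z_j+tv)-f(x+z_j)\ge t\,(c-1/j)\qquad(0<t\le r_j).$$

The function $d(z)=\inf_j(|z-z_j|+r_{j+1}/j)$ is Lipschitz, vanishes at $0$, and is positive elsewhere. Put

$$\psi(u,z)=f(x+z+u)-f(x+z)-d(z),\qquad\Theta=\bar B .$$

Then $\Psi(0)=0$ and $J(0)=\{0\}$. For $r_{j+1}\le t\le r_j$ we have

$$\Psi(tv)\ge\psi(tv,z_j)\ge t\,(c-2/j),$$

so $\Psi^-(0;v)\ge c$. The last two terms of $\psi$ do not depend on $u$. By (C1), (VR), Proposition 1(iii) and (C4),

$$c\le\sigma(\Psi;v)\le\sigma(\psi;(v,0))\le\sigma(f,x;v).$$

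Thus $\partial^\circ\subset\partial$. Proposition 1(ii) gives the reverse inclusion. □

The failure of (VR) for smaller sets already occurs in a simple semialgebraic bilevel problem.

**Example 2** On $\mathbb R\times\mathbb R$, take no upper-level constraints and let

$$F(x,y)=x+2y^2,\qquad f(x,y)=y^4-\min\{|x|,y^2\},\qquad k(x,y)=y^2-1,\qquad\Theta=[-2,2].$$

For small $x$ we have $S(x)=\{\pm\sqrt{|x|}\}$, with optimal value $x^2-|x|$. Hence, near the origin,

$$\Psi(x,y)=(|x|-y^2)_++y^4-x^2,\qquad F+2\Psi\ge x+2|x|-2x^2\ge0 .$$

So the origin is a local solution of both the bilevel problem and the penalized problem with $\rho=2$.

Here $J(0,0)=\{0\}$, and $\psi$ is differentiable at $(0,0,0)$ with zero gradient. Thus $\{0\}$ is an upper semi-regular convexificator of $\psi$ at that point. If it could be transferred to $\Psi$, we would obtain $\nabla F(0,0)=0$, which is false. The right-hand side of the estimate in Su et al. (2021, Proposition 4) is therefore not always an upper convexificator of $\Psi$.

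In fact $\Psi$ has directional derivative $|a|$ in the direction $(a,b)$. So $\partial^\flat\Psi(0,0)=[-1,1]\times\{0\}$, and Corollary 1 holds with $s_1=1$.

## 5 Conclusion

For locally Lipschitz functions and the rules of Definition 2, the search for a smallest calculus of convexificators has a definite answer. In the upper semi-regular case it ends at $\partial^\flat$, which lies below the Michel–Penot subdifferential and still yields a Fritz John rule with equality constraints. Without semi-regularity, the minimal calculi are classified by invariant means.

Each further rule used in bilevel programming has an exact cost. For semi-regular calculi, the maximum rule or the nonsmooth chain rule forces the whole Michel–Penot subdifferential. For any calculus, the marginal function rule forces that of Clarke.

The proofs of Theorems 1–3 use the rules in arbitrarily high dimension. The averaging rule (C5) is not needed for Theorem 3(b) or Theorem 5. We do not know whether it can be omitted from Theorems 1, 2 and 3(a).
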